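# Extreme Points and Rays of the Subdifferential of a Submodular Function on an Arbitrary Lattice of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fujishige determined the extreme points and rays of the subdifferentials of a submodular function on a finite distributive lattice. We determine them, among finitely additive functions, for every real-valued submodular function on a lattice of sets containing the empty set and the ground set. The main tool is an uncrossing inequality whose constant does not depend on the number of sets. For finite lattices it also gives a dimension-free stability version of Fujishige's theorem. For continuous submodular functions on a standard Borel space we characterize extreme points by sequences of sets with summable slack, and we construct an extreme point all of whose tight sets are null or conull. Finally, we prove that every extreme point of the base polyhedron of the cycle matroid of a bounded-degree graphing is a hyperfinite essential spanning forest. This answers a question of Bérczi, Borbényi, Lovász and Tóth.

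**Keywords:** Submodular functions, subdifferentials, extreme points, extreme rays, minorizing measures, graphings.

## 1. Introduction

Let $f$ be a submodular function on a finite distributive lattice. Extending the greedy theorem of Edmonds [6], Fujishige [7] proved that the extreme points of the subdifferential $\partial f(A)$ are the vectors that agree with $f$ on a maximal chain through $A$. He also obtained the extreme rays from the Hasse diagram of the underlying partial order.

On infinite ground sets, the construction of subgradients from chains goes back to Choquet [4] and Delbaen [5]. Lovász [11] develops this theory and raises problems on extremal minorizing measures in his Section 10. For concave functions of a nonatomic measure, the extreme points are described by Ryff's theorem [17]. Bérczi, Borbényi, Lovász and Tóth [1] determined the *exposed* points for cycle matroids of graphings and asked whether there are other extreme points. Chen, Liu, Xiao and Zhang [3] give conditions under which extreme points are restrictions of a fixed measure. Bérczi, Imolay and Schweitzer [2, Proposition 5.9] show that a general measurable matroid can have a fractional extreme point. Yu, Zhang and Zhou [19] study extreme flows on measurable spaces.

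In this paper we remove the finiteness assumption from both of Fujishige's characterizations, without assuming that $f$ is bounded, monotone or continuous (Theorems 3.3 and 3.5). We also strengthen the finite result: a subgradient with total slack $\delta$ on a family that separates points and contains $\emptyset$ and the ground set lies within $\ell_1$-distance $8\delta$ of an explicit extreme point (Theorem 3.4). Section 4 treats continuous functions on Borel sets and shows that exactly tight sets no longer suffice there. Section 5 applies the new criterion to answer Question 1.4 of [1] affirmatively for bounded-degree graphings.

## 2. Definitions and Preliminaries

Let $E$ be a nonempty set, possibly infinite. Let $\mathcal D\subseteq2^E$ contain $\emptyset$ and $E$ and be closed under finite unions and intersections. Throughout, $f:\mathcal D\to\mathbb R$ satisfies $f(\emptyset)=0$ and is *submodular*:
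$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y).\tag{2.1}$$
A function for which equality always holds is *modular*. We write $\chi_X$ for the characteristic function of $X$, and $\mathcal A(\mathcal X)$ for the Boolean algebra of subsets of $E$ generated by a family $\mathcal X$. A set *separates* two points if it contains exactly one of them.

A *charge* is a finitely additive real function on $\mathcal A(\mathcal D)$, not necessarily bounded. It is standard that, for a modular $m$ on $\mathcal D$, the function $m-m(\emptyset)$ extends uniquely to a charge. We denote the value of this charge at $W$ by $m[W]$.

For $A\in\mathcal D$ and a charge $x$, define the *slack* and the *subdifferential* by
$$s_x(X)=f(X)-f(A)-x(X)+x(A),\qquad \partial f(A)=\{x\mid s_x\ge0\text{ on }\mathcal D\}.\tag{2.2}$$
The function $s_x$ is submodular and vanishes at $A$. A set of slack zero is *tight*. When $\partial f(A)$ is nonempty, its recession cone is
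$$C(A)=\{x\mid x(X)\le x(A)\text{ for all }X\in\mathcal D\}.\tag{2.3}$$
The *base polyhedron* $B(f)$ is the face of $\partial f(\emptyset)$ on which $x(E)=f(E)$.

**Lemma 2.1:** A point $x\in\partial f(A)$ is extreme if and only if $0$ is the only modular function $m$ with $|m|\le s_x$ on $\mathcal D$.

(Proof) Both $x+\nu$ and $x-\nu$ belong to $\partial f(A)$ exactly when $m=\nu-\nu(A)$ satisfies $|m|\le s_x$. Every modular $m$ with $|m|\le s_x$ vanishes at $A$, so it arises in this way from $\nu=m-m(\emptyset)$. Q.E.D.

Call $u:E\to\{0,\dots,k\}$ *admissible* if its level sets $\{u\ge j\}$ belong to $\mathcal D$. For a submodular $g$ on $\mathcal D$ put
$$G_k(u)=\sum_{j=1}^k g(\{u\ge j\}).\tag{2.4}$$
The next lemma is the usual uncrossing principle (see [10]).

**Lemma 2.2:** For admissible $u,v:E\to\{0,\dots,k\}$ and $Y_1,\dots,Y_k\in\mathcal D$,
$$G_k(\max(u,v))+G_k(\min(u,v))\le G_k(u)+G_k(v),\tag{2.5}$$
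$$G_k(\chi_{Y_1}+\dots+\chi_{Y_k})\le g(Y_1)+\dots+g(Y_k).\tag{2.6}$$
Equality holds when $g$ is modular.

(Proof) For (2.5), apply submodularity at each level. For (2.6), repeatedly replace two incomparable sets by their union and intersection. Measure the size of a set by the number of atoms of $\mathcal A(Y_1,\dots,Y_k)$ in it. Each step increases the sum of the squared sizes, so the process ends, and it ends with the level sets. Q.E.D.

The result we extend is the following.

**Theorem 2.3** ([7, Theorems 3.1 and 3.2]): Let $E$ be finite and let $\mathcal D$ consist of the ideals of a partial order on $E$.

(i) The extreme points of $\partial f(A)$ are the vectors that agree with $f$ on a maximal chain of $\mathcal D$ containing $A$.

(ii) The cone $C(A)$ is generated by its extreme rays. These are spanned by the vectors $\chi_{\{q\}}-\chi_{\{p\}}$, where $q$ covers $p$ and $A$ contains both or neither; $-\chi_{\{p\}}$, where $p\notin A$ is maximal in $E$; and $\chi_{\{q\}}$, where $q\in A$ is minimal in $E$.

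## 3. Extreme Points and Rays of a Subdifferential

An *alternating chain* for $W\in\mathcal A(\mathcal D)$ is a sequence
$$S_1\subseteq T_1\subseteq S_2\subseteq\dots\subseteq S_k\subseteq T_k$$
in $\mathcal D$, with repetitions allowed, such that $W=\bigcup_j(T_j-S_j)$. Its *weight* is $\sum_j(g(S_j)+g(T_j))$. Let $\kappa_g(W)$ be the infimum of these weights. Since $m[W]=\sum_j(m(T_j)-m(S_j))$,
$$|m[W]|\le\kappa_g(W)\quad\text{for every modular }m\text{ with }|m|\le g.\tag{3.1}$$
If $u$ and $u+\chi_W$ are admissible with values in $\{0,\dots,k\}$, their level sets interlace and form an alternating chain for $W$. Hence
$$\kappa_g(W)\le G_k(u)+G_k(u+\chi_W).\tag{3.2}$$

The following lemma is our main tool. The idea of averaging over all Boolean functions, and of writing a given function as the sum modulo 2 of two random ones, comes from Razborov's bound on submodular complexity measures [16] (see also [14]). That bound charges for both a set and its complement. Here the complement may have large slack or lie outside $\mathcal D$, and we avoid it by adding a counting function.

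**Lemma 3.1:** Let $g$ be submodular on $\mathcal D$, let $X_1,\dots,X_n\in\mathcal D$, and let $W\in\mathcal A(X_1,\dots,X_n)$. Then
$$\kappa_g(W)\le g(\emptyset)+g(E)+2\sum_{i=1}^n g(X_i).\tag{3.3}$$

(Proof) For $0\le d\le n$ and $r:\{0,1\}^d\to\{0,1\}$ define
$$u_r=\chi_{X_1}+\dots+\chi_{X_d}+r(\chi_{X_1},\dots,\chi_{X_d}).$$
The map $z\mapsto z_1+\dots+z_d+r(z)$ is nondecreasing on $\{0,1\}^d$, so $u_r$ is admissible. Let $c_d$ be the average of $G_{d+1}(u_r)$ over all $r$. Then $c_0=(g(\emptyset)+g(E))/2$.

Let $d<n$ and $X=X_{d+1}$. For Boolean functions $r,t$ of $d$ variables, let $(r,t)$ be the function of $d+1$ variables that equals $r$ when the last variable is 1 and $t$ when it is 0. Because $|u_r-u_t|\le1$,
$$\max(u_r+2\chi_X,\ u_t+1)=u_{(r,t)}+1,\qquad \min(u_r+2\chi_X,\ u_t+1)=u_{(t,r)}.$$
Apply (2.5) with $k=d+3$. Its left side is
$$g(E)+G_{d+2}(u_{(r,t)})+G_{d+2}(u_{(t,r)})+g(\emptyset).$$
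By (2.6), its right side is at most
$$G_{d+1}(u_r)+2g(X)+g(E)+G_{d+1}(u_t)+g(\emptyset).$$
Averaging over $r$ and $t$ gives $c_{d+1}\le c_d+g(X_{d+1})$. Thus $2c_n$ is at most the right side of (3.3).

Now write $\chi_W=b(\chi_{X_1},\dots,\chi_{X_n})$ with $b$ Boolean. For a Boolean function $r$ of $n$ variables put $r'=r+b\bmod2$. Then
$$\max(u_r,u_{r'})=\min(u_r,u_{r'})+\chi_W.$$
By (3.2) and (2.5), $\kappa_g(W)\le G_{n+1}(u_r)+G_{n+1}(u_{r'})$. The average of the right side over $r$ is $2c_n$. Q.E.D.

We next show that (3.1) is exact. In the finite case this is a form of the dual integrality of polymatroid intersection [6]. For an intersection theorem on set algebras, see [11, Theorem 5.15].

**Lemma 3.2:** Let $g\ge0$ be submodular on $\mathcal D$ with $g(A)=0$. For every $W\in\mathcal A(\mathcal D)$,
$$\max\{m[W]\mid m\text{ modular},\ |m|\le g\}=\kappa_g(W).\tag{3.4}$$

(Proof) Fix an alternating chain for $W$, which exists by Lemma 3.1. Let $\mathcal D'$ be a finite sublattice containing this chain and $\emptyset,A,E$. The modular functions on $\mathcal D'$ are the sums of a constant and an additive function on $\mathcal A(\mathcal D')$. By linear programming duality, the maximum of $m[W]$ over those with $|m|\le g$ on $\mathcal D'$ equals
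$$\tau=\min\Big\{\sum_X(\alpha_X+\beta_X)g(X)\ \Big|\ \alpha,\beta\ge0,\ \sum_X\alpha_X=\sum_X\beta_X,\ \sum_X(\alpha_X-\beta_X)\chi_X=\chi_W\Big\},$$
where $X$ ranges over $\mathcal D'$.

The constraints are rational, so there is a rational optimal solution. By increasing $\alpha_A$ and $\beta_A$ equally, we may assume that $M=\sum_X\alpha_X$ is a positive integer. Let $N$ be a common denominator and put $u=N\sum_X\beta_X\chi_X$. By (2.6),
$$G_{NM}(u)+G_{NM}(u+N\chi_W)\le N\tau.$$
Put $u_i=\lfloor(u+i)/N\rfloor$ for $0\le i<N$. Grouping the levels by their residues modulo $N$ shows that the left side equals
$$\sum_{i=0}^{N-1}\big(G_M(u_i)+G_M(u_i+\chi_W)\big).$$
Hence $\tau\ge\kappa_g(W)$ by (3.2).

In the compact space $\prod_{X\in\mathcal D}[-g(X),g(X)]$, consider the functions $m$ that are modular on $\mathcal D'$ and satisfy $m[W]\ge\kappa_g(W)$, with $m[W]$ computed from the fixed chain. They form a nonempty closed set. Finitely generated sublattices of $\mathcal D$ are finite, so these sets have the finite intersection property as $\mathcal D'$ varies. A common point, together with (3.1), proves (3.4). Q.E.D.

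**Theorem 3.3:** For $A\in\mathcal D$ and a charge $x$, the following are equivalent.

(a) $x$ is an extreme point of $\partial f(A)$.

(b) For every finite $\mathcal Y\subseteq\mathcal D$ and every $\varepsilon>0$ there is a finite chain $\mathcal C\subseteq\mathcal D$ containing $\emptyset,A,E$ such that
$$\mathcal Y\subseteq\mathcal A(\mathcal C),\qquad\sum_{S\in\mathcal C}|f(S)-x(S)|<\varepsilon.\tag{3.5}$$

(c) $x\in B(f)$, $x(A)=f(A)$, and for every $Y\in\mathcal D$ and every $\varepsilon>0$ there is a finite family $\mathcal X\subseteq\mathcal D$, not necessarily a chain, such that
$$Y\in\mathcal A(\mathcal X),\qquad\sum_{X\in\mathcal X}(f(X)-x(X))<\varepsilon.\tag{3.6}$$

(Proof) (a)⇒(b). Put $g=s_x$. By Lemmas 2.1 and 3.2, $\kappa_g$ vanishes identically. An alternating chain for $E$ contains $\emptyset$ and $E$, so $g(\emptyset)=g(E)=0$. In particular $g=f-x$.

Let $\mathcal Y=\{Y_1,\dots,Y_k\}$ with $k\ge1$. For each $i$ choose an alternating chain $(S_{ij},T_{ij})_j$ for $Y_i$ of weight less than $\varepsilon/(k2^k)$. Put
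$$u=\sum_{i=1}^k\sum_j\Big((2^k-2^{i-1})\chi_{S_{ij}}+2^{i-1}\chi_{T_{ij}}\Big)+L\chi_A,$$
where $L$ is a multiple of $2^k$ exceeding every value of the double sum. Let $\mathcal C$ consist of $\emptyset$, $E$ and the level sets of $u$. It contains $A=\{u\ge L\}$, and its total slack is less than $\varepsilon$ by (2.6). Moreover,
$$u\equiv\sum_i2^{i-1}\chi_{Y_i}\pmod{2^k}.$$
Thus the value of $u$ determines membership in each $Y_i$, and $Y_i\in\mathcal A(\mathcal C)$.

(b)⇒(c). Put $g=f-x$. Clearly $g$ vanishes at $\emptyset,A,E$, so it remains to show $g(Y)\ge0$ for $Y\in\mathcal D$. Take a chain $\emptyset=S_0\subset\dots\subset S_n=E$ satisfying (3.5) for $\{Y\}$. If $S_j-S_{j-1}\subseteq Y$, submodularity gives
$$g(Y\cap S_j)-g(Y\cap S_{j-1})\ge g(S_j)-g(S_{j-1}).$$
For every other $j$ we have $Y\cap S_j=Y\cap S_{j-1}$. Summing gives $g(Y)\ge-\sum_j|g(S_j)|>-\varepsilon$, and $\varepsilon$ is arbitrary.

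(c)⇒(a). Here $s_x=f-x$ is nonnegative and vanishes at $\emptyset$ and $E$. If $m$ is modular and $|m|\le s_x$, then $m(\emptyset)=0$, and (3.1) and (3.3) give $|m(Y)|\le2\varepsilon$ for all $Y$ and $\varepsilon$. Now apply Lemma 2.1. Q.E.D.

For finite $\mathcal D$ there are only finitely many chains, so (b) with $\mathcal Y=\mathcal D$ reduces to Theorem 2.3(i). Theorem 3.3 also shows that $B(f)$ and $\partial f(\emptyset)$ always have the same extreme points.

In the finite case, Lemma 3.1 gives a quantitative statement.

**Theorem 3.4:** Let $E$ and $\mathcal D$ be as in Theorem 2.3, and let $x\in\partial f(A)$. Let $\mathcal X\subseteq\mathcal D$ contain $\emptyset$ and $E$ and separate every two points of $E$. Put $\varphi=\sum_{X\in\mathcal X}\chi_X$. List the elements of $A$ and then those of $E-A$, each in nonincreasing order of $\varphi$, breaking ties arbitrarily. Then the initial segments form a maximal chain of $\mathcal D$, and the corresponding extreme point $y$ of $\partial f(A)$ satisfies
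$$\|x-y\|_1\le8\sum_{X\in\mathcal X}s_x(X).\tag{3.7}$$

(Proof) If $e\prec e'$, then $\varphi(e)>\varphi(e')$, and $e'\in A$ implies $e\in A$. So the list is a linear extension of the partial order, which proves the first assertion.

Let $\delta$ be the sum in (3.7). The modular function $m=s_x-s_y$ is nonnegative on the chain and vanishes at $A$. All level sets of $\varphi+|\mathcal X|\chi_A$ lie in the chain. The equality case of (2.6) therefore gives $\sum_{X\in\mathcal X}m(X)\ge0$, that is, $\sum_{X\in\mathcal X}s_y(X)\le\delta$.

Apply (3.1) and (3.3) to $g=s_x+s_y\ge|m|$ and the family $\mathcal X-\{\emptyset,E\}$, which generates $2^E$. We obtain $|x(W)-y(W)|\le4\delta$ for every $W\subseteq E$. Taking $W=\{e\mid x(e)>y(e)\}$ and its complement proves (3.7). Q.E.D.

The constant 8 cannot be replaced by one below 2: take $E=\{1,2\}$, $\mathcal D=\mathcal X=\{\emptyset,\{1\},E\}$, $f=0$, $A=\emptyset$ and $x=(-1,1)$.

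A separating family can have exponentially smaller total slack than every maximal chain. For example, let $E=\{0,1\}^k$, $\mathcal D=2^E$, $A=\emptyset$ and $x=0$, and let $f$ be 0 at $\emptyset,E$ and 1 elsewhere. The $k$ coordinate sets have total slack $k$, whereas every maximal chain has total slack $2^k-1$.

We return to arbitrary $\mathcal D$ and consider the rays. Let $\Omega$ be the set of maps $p:\mathcal D\to\{0,1\}$ preserving unions and intersections, including the two constant maps. Write $p\preceq q$ if $p(X)\ge q(X)$ for all $X$. This is the Priestley space [15] of $\mathcal D$ with a least and a greatest element added, and it is compact in $\{0,1\}^{\mathcal D}$. Let $\zeta_{pq}$ be the charge $W\mapsto(q-p)[W]$.

**Theorem 3.5:** The extreme rays of $C(A)$ are exactly those spanned by the charges $\zeta_{pq}$ such that $q$ covers $p$ in $\Omega$ and $p(A)=q(A)$.

(Proof) Let $\mathcal K$ be the cone of nonnegative modular functions on $\mathcal D$. The map $x\mapsto x(A)-x(\cdot)$ identifies $C(A)$ with the face $\{v\in\mathcal K\mid v(A)=0\}$. It suffices to prove that the extreme rays of $\mathcal K$ are spanned by the functions $p-q$ with $q$ covering $p$. We use a coupling argument in the manner of Strassen [18].

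For $X\in\mathcal D$ let $U_X=\{(p,q)\mid p(X)=1,\ q(X)=0\}$, a clopen subset of $\Omega^2$. Let $v\in\mathcal K$ and $v(Y)>0$. We claim that there is a Radon measure $\pi$, supported on pairs $p\prec q$ in $U_Y$, such that
$$\pi(U_Y)=v(Y),\qquad\pi(U_X)\le v(X)\quad(X\in\mathcal D).\tag{3.8}$$

Let $\mathcal D'$ be a finite sublattice containing $\emptyset,Y,E$, regarded as a lattice of ideals on the atoms of $\mathcal A(\mathcal D')$. Apply Theorem 2.3(ii) at a minimizer of $v$ on $\mathcal D'$, and note that the constant 1 is the difference of the two constant maps. This expresses $v$ on $\mathcal D'$ as a nonnegative combination of differences $p-q$ that are nonnegative on $\mathcal D'$. Each $p$ and $q$ is constant or is evaluation at a point of $E$, and hence extends to an element of $\Omega$. The coefficients thus define a measure on $\Omega^2$ which, for $X\in\mathcal D'$, gives mass $v(X)$ to $U_X$ and mass 0 to $\{p(X)<q(X)\}$. Restrict these measures to $U_Y$ and take a weak\* cluster point as $\mathcal D'$ increases. This proves the claim.

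Suppose that $v$ spans an extreme ray. For a clopen $O\subseteq\Omega^2$ put $v_O=\int_O(p-q)\,d\pi$. By (3.8), both $v_O$ and $v-v_O$ belong to $\mathcal K$, so $v_O=\pi(O)v/v(Y)$. Fix $(p,q)$ in the support of $\pi$. For each $X$, choose a clopen neighborhood $O$ of $(p,q)$ on which the integrand at $X$ is constant. We get $v=v(Y)(p-q)$. If $p\prec r\prec q$, then $p-q=(p-r)+(r-q)$ is a sum of two nonzero members of $\mathcal K$ with disjoint supports, which is impossible. So $q$ covers $p$.

Conversely, let $q$ cover $p$, and let $v\in\mathcal K$ satisfy $v\le p-q$ and $v(Y)>0$. Take $(p',q')$ in the support of $\pi$. By (3.8), $(p',q')\in U_X$ implies $(p,q)\in U_X$. Applying this to $X\cap Y$ and $X\cup Y$, for all $X$, gives $p\preceq p'\prec q'\preceq q$. Hence $(p',q')=(p,q)$, and (3.8) yields $v\ge v(Y)(p-q)$. This holds for every $Y$ with $v(Y)>0$, so $v$ is a multiple of $p-q$. Q.E.D.

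In the finite case, the covering pairs involving a constant map give the second and third kinds of vector in Theorem 2.3(ii).

## 4. Continuous Submodular Functions on Borel Sets

In this section $E$ is a standard Borel space, $\mathcal D$ is its Borel $\sigma$-algebra, and $f$ is *continuous*: $f(X_n)\to f(X)$ whenever $X_n$ increases or decreases to $X$. Every $x\in B(f)$ is then countably additive, since $f(E)-f(E-X)\le x(X)\le f(X)$.

**Theorem 4.1:** A charge $x$ is an extreme point of $\partial f(A)$ if and only if $x\in B(f)$, $x(A)=f(A)$, and there are Borel sets $X_1,X_2,\dots$ such that
$$\sum_{i=1}^\infty\big(f(X_i)-x(X_i)\big)<\infty\tag{4.1}$$
and every two distinct points of $E$ are separated by $X_i$ for infinitely many $i$.

(Proof) Let $x$ be extreme, and let $Y_1,Y_2,\dots$ be Borel sets separating the points of $E$. By Theorem 3.3, $x\in B(f)$, $x(A)=f(A)$, and there are finite chains $\mathcal C_k$ of total slack less than $2^{-k}$ with $Y_1,\dots,Y_k\in\mathcal A(\mathcal C_k)$. Listing these chains one after another gives the required sequence.

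For the converse, let $m$ be modular with $|m|\le s_x=f-x$. Since $s_x$ is continuous and $s_x(\emptyset)=0$, $m$ is a finite signed measure. Fix $k$. By (3.1) and (3.3),
$$|m(W)|\le2\sum_{i\ge k}s_x(X_i)\tag{4.2}$$
for all $W\in\mathcal A(X_k,X_{k+1},\dots)$. The monotone class theorem extends (4.2) to the generated $\sigma$-algebra.

The map $e\mapsto(\chi_{X_i}(e))_{i\ge k}$ is a Borel injection, so it carries Borel sets to Borel sets [8, Theorem 15.1]. The generated $\sigma$-algebra is therefore all of $\mathcal D$. Letting $k\to\infty$ gives $m=0$, and Lemma 2.1 applies. Q.E.D.

Summability in (4.1) cannot be replaced by any slower rate of decay. Let $\lambda$ be the uniform probability measure on a circle and $f(X)=\min(\lambda(X),1-\lambda(X))$. The point $0\in B(f)$ is not extreme, as is shown by $m(X)=\lambda(X\cap H)-\lambda(X-H)$ for a half circle $H$. Yet if $0<\varepsilon_i<1$, $\varepsilon_i\to0$ and $\sum\varepsilon_i=\infty$, then consecutive arcs of lengths $\varepsilon_i$ have slack at most $\varepsilon_i$ and separate every two points infinitely often.

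Nor can the sets $X_i$ be required to be tight. Our example uses the classical nonsingular odometer. Let $E=\{0,1\}^{\mathbb N}$, and let $\lambda$ make the digits $\omega_1,\omega_2,\dots$ independent, each equal to 1 with probability $1/3$. Let $\theta:E\to E$ add 1 to the first digit, with carry to the right.

**Theorem 4.2:** The function $f(X)=\lambda(X\cup\theta^{-1}X)$ is increasing, continuous and submodular, and $\lambda$ is an extreme point of $B(f)$. Every Borel set $X$ with $f(X)=\lambda(X)$ has $\lambda(X)\in\{0,1\}$. Moreover, $B(f)\subseteq L^1(\lambda)$, and $\lambda$ is not an exposed point of $B(f)$.

(Proof) The stated properties of $f$ follow from $f(X)=\int\max(\chi_X,\chi_X\circ\theta)\,d\lambda$. Clearly $\lambda\in B(f)$, with slack $\lambda(\theta^{-1}X-X)$ at $X$.

Put $N_n(\omega)=\sum_{i\le n}2^{i-1}\omega_i$. For $1\le b<2^n$, the set $\{N_n<b\}$ has slack $\lambda(N_n=2^n-1)=3^{-n}$. These sets separate every two points infinitely often, and $\sum_n2^n3^{-n}<\infty$. By Theorem 4.1, $\lambda$ is extreme.

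Let $X$ be tight and put $d_n(a)=\lambda(X\mid N_n=a)$. For $a<2^n-1$, the map $\theta$ sends $\{N_n=a\}$ onto $\{N_n=a+1\}$ without changing the later digits. Tightness gives $d_n(a+1)\le d_n(a)$. With $t=d_{n+1}(2^n)$, it follows that
$$\tfrac23t\ \le\ d_n(a)=\tfrac23d_{n+1}(a)+\tfrac13d_{n+1}(a+2^n)\ \le\ \tfrac23+\tfrac13t.$$
So any two values of $d_n$ differ by at most $2/3$. By martingale convergence, $d_n(N_n)\to\chi_X$ almost everywhere. Hence $X$ is null or conull.

Except at one point, $\theta$ changes only finitely many digits. Thus $f$ vanishes on null sets, and $B(f)\subseteq L^1(\lambda)$. Suppose that $\lambda$ maximizes $\int h\,dx$ over $B(f)$, where $h$ is bounded and Borel. Send $\omega$ to whichever of $\omega,\theta\omega$ has the larger value of $h$, choosing $\omega$ in a tie. The image of $\lambda$ under this map belongs to $B(f)$, so $h\circ\theta\le h$ almost everywhere. All level sets of $h$ are then tight, and $h$ is almost everywhere constant. Therefore the image of $\lambda$ under $\theta$, which differs from $\lambda$, is another maximizer. Q.E.D.

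## 5. Rank Functions of Graphings

A *graphing* is a Borel graph of bounded degree on a standard probability space $(J,\mu)$ satisfying the *mass transport principle*:
$$\int\sum_vF(u,v)\,d\mu(u)=\int\sum_vF(v,u)\,d\mu(u)$$
for every Borel $F\ge0$, where $v$ ranges over the component of $u$ (see [13, Chapter 18]). Let $E$ be its edge set. For a Borel set $X\subseteq E$, let $K_X(v)$ be the vertex set of the component of $v$ in $(J,X)$, and put
$$\eta(X)=\frac12\int\deg_X\,d\mu,\qquad\rho(X)=1-\int\frac{d\mu(v)}{|K_X(v)|}.\tag{5.1}$$
Lovász [12] proved that $\rho$ is increasing and submodular and that $\rho\le\eta$. It follows that $\rho$ is continuous.

By [1, Theorems 1.2 and 1.3], a Borel set $F\subseteq E$ is a hyperfinite essential spanning forest if and only if
$$\eta(F)=\rho(F)=\rho(E),\tag{5.2}$$
and the exposed points of $B(\rho)$ are exactly the restrictions $\eta|_F$ to such sets.

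**Theorem 5.1:** For a graphing of bounded degree, every extreme point of $B(\rho)$ is $\eta|_F$ for a hyperfinite essential spanning forest $F$. In particular, every extreme point is exposed.

For the proof, fix $x\in B(\rho)$. Since $0\le x\le\eta$, it has a Borel density $w:E\to[0,1]$ with respect to $\eta$. We say that a vertex set $S$ *contains* an edge if it contains both ends, and write $E(S)$ for the set of these edges. For a finite nonempty $S$ within one component, put
$$\sigma(S)=|S|-1-\sum_{e\in E(S)}w(e).$$
Let $J_\infty$ be the union of the infinite components. We freely discard null unions of components.

**Lemma 5.2:** We have $\sigma(S)\ge0$, with equality when $S$ is a finite component. There is a Borel function $a\ge0$ on the ordered pairs of adjacent vertices of $J_\infty$ such that
$$a(u,v)+a(v,u)=w(uv),\qquad\sum_va(u,v)=1.\tag{5.3}$$

(Proof) It suffices to prove $\sigma(S)\ge0$ for connected $S$. The finite connected sets split into countably many Borel families, each consisting of pairwise disjoint sets [9, Lemma 7.3]. If the sets with $\sigma(S)<0$ in one family covered positive measure, the union $X$ of their edge sets would have $x(X)>\rho(X)$. This proves the inequality.

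Both $x$ and $\rho$ are additive across the partition of $E$ into $E(J_\infty)$ and its complement. As $x(E)=\rho(E)$, both parts are tight. This gives equality on finite components, and also $x(E(J_\infty))=\mu(J_\infty)$.

The functions $u\mapsto\sum_va(u,v)$, for $a\ge0$ satisfying the first equation of (5.3), form a convex weakly compact subset of $L^2(J_\infty)$. Suppose that it misses the constant 1. Separating the two, and placing the weight of each edge at an end where the separating function is smaller, we obtain $h\in L^2(J_\infty)$ with
$$\int_{E(J_\infty)}\min(h(u),h(v))\,dx(uv)>\int_{J_\infty}h\,d\mu.$$
But the two measures have the same total mass, and for every real $t$,
$$x(E(\{h>t\}))\le\rho(E(\{h>t\}))\le\mu(h>t).$$
Integration over the levels gives the opposite inequality, a contradiction. Q.E.D.

Call $(u,v)$ an *arc* if $a(u,v)>0$. For $S$ in an infinite component, put $\operatorname{out}(S)=\sum_{u\in S,\,v\notin S}a(u,v)$. For finite nonempty $S$, (5.3) gives
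$$\sigma(S)=\operatorname{out}(S)-1.\tag{5.4}$$

**Lemma 5.3:** For almost every edge $e$ with $0<w(e)<1$, its component has an edge $e^*\ne e$ with $w(e^*)>0$ such that:

(i) $\sigma$ is bounded away from zero on the finite sets containing exactly one of $e,e^*$;

(ii) if the component is infinite, each end of either edge can be reached by a directed path of arcs from some end of the other.

(Proof) We work within one component, which is countable. Call a nonempty vertex set *critical* if it is the pointwise limit of finite sets $S_n$ with $\sigma(S_n)\to0$. Singletons are critical, and a diagonal argument shows that nonempty pointwise limits of critical sets are critical. By compactness, (i) holds if no critical set contains exactly one of $e,e^*$.

For intersecting finite sets $S,T$,
$$\sigma(S)+\sigma(T)=\sigma(S\cup T)+\sigma(S\cap T)+w(S-T,\,T-S),\tag{5.5}$$
where the last term is the total weight of the edges between the two differences. This has two consequences.

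* If critical sets $U,U'$ intersect, then $U\cup U'$ and $U\cap U'$ are critical, and no edge of positive weight joins $U-U'$ to $U'-U$. Hence the critical sets through a given vertex are closed under unions and intersections of nonempty families.
* If $U$ is critical and a finite $S$ meets $U$, then $\sigma(S\cap U)\le\sigma(S)$. Hence the sets approximating $U$ may be chosen inside $U$.

*Case 1: $e=uv$ is contained in a critical set.* Let $M$ be the smallest such set. Let $U$ be the largest critical subset of $M$ containing $u$ but not $v$.

Some edge $e^*\ne e$ of positive weight joins $U$ to $M-U$. Otherwise every finite $S\subseteq M$ containing $e$ would satisfy
$$\sigma(S)=\sigma(S\cap U)+\sigma(S-U)+1-w(e)\ge1-w(e),$$
and $M$ would not be critical.

A critical set containing $e$ contains $M$, and hence $e^*$. Conversely, let $T$ be critical and contain $e^*$. Intersecting with $M$, we may assume $T\subseteq M$. The critical set $T\cup U$ is larger than $U$, so $v\in T$. Then $u\in T$ as well, since otherwise $e$ would join $U-T$ to $T-U$. This proves (i).

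For (ii), let $Z$ be the set of vertices reachable from the ends of one of the two edges. No arc leaves $Z$, so $\operatorname{out}(S\cap Z)\le\operatorname{out}(S)$ for every finite $S$. By (5.4), $M\cap Z$ is critical. It contains one of the two edges, and therefore both.

*Case 2: no critical set contains $e$.* The component is infinite by Lemma 5.2. Its maximal critical sets partition it. This partition is Borel, since two vertices lie in the same part exactly when $\sigma$ has infimum zero on the finite sets containing both. Every part $U$ has $\operatorname{out}(U)\le1$, by (5.4) and Fatou's lemma.

Let each vertex of a part $U$ send the amount $\sum_{z\notin U}a(y,z)$ to every $y\in U$. Each vertex sends at most 1 in total, so by mass transport almost every vertex receives a finite amount. We may therefore assume that every part with $\operatorname{out}(U)>0$ is finite.

Write $e=uv$ with $a(u,v)>0$, and let $U$ be the part containing $u$. Then $v\notin U$, so $U$ is finite. Thus $\sigma(U)=0$ and $\operatorname{out}(U)=1$. Since $a(u,v)<1$, another arc $(u^*,v^*)$ leaves $U$. Put $e^*=u^*v^*$. By maximality of $U$, no critical set contains $e^*$, so (i) holds.

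Let $R$ be the set of vertices reachable from $u$ by arcs inside $U$. Every arc leaving $R$ leaves $U$, and $\operatorname{out}(R)\ge1=\operatorname{out}(U)$. Hence $u^*\in R$. In the same way $u$ is reachable from $u^*$. This proves (ii). Q.E.D.

(Proof of Theorem 5.1) Let $x$ be extreme, and suppose that $0<w<1$ on a set of positive measure. Each edge has only countably many candidates for $e^*$, so the map $e\mapsto e^*$ can be chosen Borel [8, Theorem 18.10]. There are an integer $N$ and a Borel set $P$ of such edges, with $\eta(P)>0$, such that for all $e\in P$:

* $w(e)$, $w(e^*)$ and the infimum in Lemma 5.3(i) are at least $1/N$;
* either the component has at most $N$ vertices, or it is infinite and the paths in Lemma 5.3(ii) have length at most $N$ and use only arcs with $a\ge1/N$.

For a Borel set $X\subseteq E$, let $P_X$ be the set of $e\in P$ such that exactly one of $e,e^*$ belongs to $X$. We claim that
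$$\eta(P_X)\le c\,(\rho(X)-x(X)).\tag{5.6}$$
Here and below, constants depend only on $N$ and the degree bound.

Let $\overline X$ consist of all edges whose ends lie in the same component of $(J,X)$. Then
$$\rho(X)-x(X)=\big(\rho(\overline X)-x(\overline X)\big)+x(\overline X-X).$$
If $e\in P_X-P_{\overline X}$, then $e$ or $e^*$ lies in $\overline X-X$. These two edges are at bounded distance and have weight at least $1/N$. Mass transport gives $\eta(P_X-P_{\overline X})\le c_1x(\overline X-X)$. It therefore suffices to prove (5.6) when $X=\overline X$.

In that case, (5.3) and mass transport give
$$\rho(X)-x(X)=\int_{|K_X(v)|<\infty}\frac{\sigma(K_X(v))}{|K_X(v)|}\,d\mu(v)+\int_{|K_X(v)|=\infty}\ \sum_{z\notin K_X(v)}a(v,z)\,d\mu(v).\tag{5.7}$$
Assign each $e\in P_X$ to the component $K$ of $(J,X)$ containing whichever of $e,e^*$ belongs to $X$. Since $X=\overline X$, the set $K$ does not contain the other edge. Thus a finite $K$ that receives an edge has $\sigma(K)\ge1/N$. If it lies outside $J_\infty$, it receives at most $N^2\le N^3\sigma(K)$ edges.

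If $K\subseteq J_\infty$, one of the paths of Lemma 5.3(ii) leaves $K$. Charge $e$, in a Borel way, to an arc at which this happens. This arc has $a\ge1/N$ and lies at bounded distance from $e$, so an arc $(v,z)$ is charged at most $c_2a(v,z)$ times. In particular, a finite $K\subseteq J_\infty$ that receives an edge receives at most
$$c_2\operatorname{out}(K)=c_2(\sigma(K)+1)\le c_2(N+1)\sigma(K)$$
edges. By mass transport, the edges assigned to finite $K$ have measure at most a constant times the first integral in (5.7). Those assigned to infinite $K$ have measure at most $c_2$ times the second. This proves (5.6).

Take the sequence $X_1,X_2,\dots$ of Theorem 4.1. By (5.6), $\sum_i\eta(P_{X_i})<\infty$. By the Borel–Cantelli lemma, almost every $e\in P$ is separated from $e^*$ by only finitely many $X_i$. This contradicts the choice of the sequence.

Hence $x=\eta|_F$ for a Borel set $F$. We have $\eta(F)=x(F)\le\rho(F)\le\eta(F)$ and $x(F)=x(E)=\rho(E)$, which gives (5.2). Q.E.D.

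**Remark 5.1:** Both conclusions of Theorem 5.1 depend on the graph structure. Integrality fails for general measurable matroids [2, Proposition 5.9]. Exposedness fails for general increasing continuous submodular functions by Theorem 4.2.

## References

[1] K. Bérczi, M. Borbényi, L. Lovász and L. M. Tóth, "Cycle matroids of graphings: from convergence to duality," arXiv:2406.08945.

[2] K. Bérczi, A. Imolay and Á. Schweitzer, "Measurable matroids: foundations and min–max theorems," arXiv:2608.16464.

[3] Y. Chen, Z. Liu, Y. Xiao and J. Zhang, "Limit for quotient convergent graph sequence," arXiv:2504.14544.

[4] G. Choquet, "Theory of capacities," Annales de l'Institut Fourier 5 (1955) 131–295.

[5] F. Delbaen, "Convex games and extreme points," Journal of Mathematical Analysis and Applications 45 (1974) 210–233.

[6] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in Combinatorial Structures and Their Applications (Gordon and Breach, 1970), pp. 69–87.

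[7] S. Fujishige, "On the subdifferential of a submodular function," Report No. 198 (83-21), University of Tsukuba (1983); Mathematical Programming 29 (1984) 348–360.

[8] A. S. Kechris, Classical Descriptive Set Theory (Springer, 1995).

[9] A. S. Kechris and B. D. Miller, Topics in Orbit Equivalence (Springer, 2004).

[10] L. Lovász, "Submodular functions and convexity," in Mathematical Programming: The State of the Art (Springer, 1983), pp. 235–257.

[11] L. Lovász, "Submodular setfunctions on sigma-algebras, version 2," arXiv:2302.04704.

[12] L. Lovász, "The matroid of a graphing," Journal of Combinatorial Theory, Series B 169 (2024).

[13] L. Lovász, Large Networks and Graph Limits (American Mathematical Society, 2012).

[14] A. Potechin, "A note on amortized branching program complexity," arXiv:1611.06632.

[15] H. A. Priestley, "Representation of distributive lattices by means of ordered Stone spaces," Bulletin of the London Mathematical Society 2 (1970) 186–190.

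[16] A. A. Razborov, "On submodular complexity measures," in Boolean Function Complexity (Cambridge University Press, 1992), pp. 76–83.

[17] J. V. Ryff, "Extreme points of some convex subsets of $L^1(0,1)$," Proceedings of the American Mathematical Society 18 (1967) 1026–1034.

[18] V. Strassen, "The existence of probability measures with given marginals," Annals of Mathematical Statistics 36 (1965) 423–439.

[19] J. Yu, J. Zhang and M. Zhou, "Submodular flows and extreme flows on measurable spaces," arXiv:2606.01684.
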